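# A one-step proof of the exact recovery condition for Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soussen, Gribonval, Idier and Herzet proved that Tropp's Exact Recovery Condition (ERC) characterizes the supports of size $k$ that Orthogonal Least Squares (OLS) always recovers within $k$ iterations. We give a short proof of this theorem. Once the weights of the previously selected atoms are frozen at their updated values, any iteration of OLS becomes a first iteration for another input, which lies in the span of the true atoms whenever the earlier selections were correct. The theorem then reduces to Hölder's inequality. No projected dictionary and no recursion on the recovery condition are needed. The known guarantee at intermediate iterations follows as a consequence.

**Index Terms.** Exact recovery condition; Orthogonal Least Squares; Orthogonal Matching Pursuit; forward selection.

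## I. Introduction

Orthogonal Matching Pursuit (OMP) [3] and Orthogonal Least Squares (OLS) [4] both build a sparse approximation one atom at a time. OMP takes the atom that is most correlated with the residual. OLS, also called forward selection, takes the atom that leaves the smallest error after all weights have been refitted. The two rules agree at the first iteration and may disagree afterwards [5].

### A. Objective of the paper

Our aim is a simple, self-contained proof of the main theorem of Soussen, Gribonval, Idier and Herzet [1, Theorem 2]: the ERC is sufficient, and necessary in the worst case, for exact support recovery by OLS.

### B. Existing results for OMP and OLS

Tropp [2] introduced the ERC and proved the corresponding theorem for OMP. His argument has two parts. First, the ERC says exactly that the first selection is correct for every nonzero input in the span of the true atoms. Second, each iteration of OMP is a first iteration applied to the current residual.

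The second part is false for OLS. In [1], this obstacle is overcome by projecting and renormalizing the dictionary at each iteration and proving that the ERC survives the operation. That proof goes through a recursive formula and the minimization of an auxiliary function.

Later papers derive coherence conditions [6], [10] and guarantees under noise [7], [8], also by means of projected atoms. Foucart [9] studies OLS under the name Pure OMP and obtains recovery results under restricted isometry assumptions. His note is listed in [10] among the exact recovery analyses of OLS. We could not consult its proofs, so our detailed comparison is with [1] and we claim no priority over [9].

### C. Reduction to the first iteration

We show that the second part of Tropp's argument does hold for OLS if the residual is replaced by another vector: the input minus the contribution of the *old* atoms to the *new* approximation. The results are as follows.

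- Every OLS selection is a possible first selection for this modified input (Lemma 2).
- Together with Tropp's first-iteration argument, which we reprove, this gives the main theorem of [1] (Theorem 1).
- The guarantee of [1] at intermediate iterations follows from the main theorem (Theorem 2).

The two theorems are due to [1]. Our contribution is Lemma 2 and the proof it provides.

### D. Organization of the paper

Section II fixes the definitions. Section III contains the entire proof of the main theorem and states its extension. Section IV compares the proof with the original one and examines a limit case. The appendices prove the extension and a monotonicity property. The main theorem depends on neither appendix.

## II. Notations and prerequisites

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, $X^t$ for the transpose and $X^\dagger$ for the pseudo-inverse. The spark of a matrix is the smallest size of a linearly dependent family of its columns, or $+\infty$ if there is none.

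### A. Subset selection

The dictionary $A=[a_1,\dots,a_n]$ has atoms $a_i\in\mathbb R^m$ of unit norm. For a set of indices $Q$, let $A_Q$ be the corresponding submatrix and $P_Q$ the orthogonal projector onto $\operatorname{span}(A_Q)$.

We fix a set $Q^\star$ of cardinality $k\ge1$ and assume throughout that $A_{Q^\star}$ has full column rank. Atoms indexed by $Q^\star$ are *true*, and the others are *wrong*. For $j\notin Q^\star$, set
$$c_j=A_{Q^\star}^\dagger a_j,\qquad\text{so that}\qquad P_{Q^\star}a_j=A_{Q^\star}c_j .$$

### B. The two algorithms

Given an input $y$, the residual associated with $Q$ is $r_Q=y-P_Qy$. Its norm is the distance from $y$ to $\operatorname{span}(A_Q)$. Both algorithms start from $Q=\emptyset$ and, as long as $r_Q\neq0$, add to $Q$ an index
$$\ell\in\operatorname*{arg\,min}_{i\notin Q}\|r_{Q\cup\{i\}}\|\quad\text{(OLS)},\qquad \ell\in\operatorname*{arg\,max}_{i\notin Q}|\langle r_Q,a_i\rangle|\quad\text{(OMP)}.$$
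Since the atoms have unit norm, every vector $z$ satisfies
$$\min_{s\in\mathbb R}\|z-sa_i\|^2=\|z\|^2-\langle z,a_i\rangle^2. \tag{1}$$
Hence the first iteration of either algorithm, with input $z$, maximizes $|\langle z,a_i\rangle|$.

### C. Success and failure

We use the conventions of [1], [2]. An algorithm *succeeds* for $y\in\operatorname{span}(A_{Q^\star})$ if it selects only true atoms and reaches a zero residual within $k$ iterations. Otherwise it *fails*. A tie between a true atom and a wrong atom is resolved in favor of the wrong one.

## III. Recovery analysis of OLS

### A. Tropp's condition at the first iteration

The Exact Recovery Condition is
$$\|c_j\|_1<1\quad\text{for all } j\notin Q^\star. \tag*{ERC$(A,Q^\star)$}$$
The next lemma and its proof come from [2, Theorems 3.1 and 3.10].

**Lemma 1 [First iteration].** *ERC$(A,Q^\star)$ holds if and only if, for every nonzero $z\in\operatorname{span}(A_{Q^\star})$, all maximizers of $i\mapsto|\langle z,a_i\rangle|$ belong to $Q^\star$.*

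*Proof.* The vector $v=A_{Q^\star}^tz$ lists the inner products of $z$ with the true atoms. By the rank assumption, $z\mapsto v$ is a linear bijection from $\operatorname{span}(A_{Q^\star})$ onto $\mathbb R^k$. For a wrong atom,
$$\langle z,a_j\rangle=\langle z,P_{Q^\star}a_j\rangle=\langle v,c_j\rangle. \tag{2}$$
If the ERC holds and $z\ne0$, then $|\langle z,a_j\rangle|\le\|v\|_\infty\|c_j\|_1<\|v\|_\infty$, so $j$ is not a maximizer.

Conversely, suppose $\|c_j\|_1\ge1$. Choose $z$ so that $v\in\{-1,1\}^k$ matches the signs of $c_j$. Then $\langle z,a_j\rangle=\|c_j\|_1\ge\|v\|_\infty$, so some wrong atom is a maximizer. ∎

### B. Main theorem

**Theorem 1 [ERC for OLS; Theorem 2 of [1]].** *If ERC$(A,Q^\star)$ holds, OLS succeeds for every $y\in\operatorname{span}(A_{Q^\star})$. If it does not hold, there is an input $y\in\operatorname{span}(A_{Q^\star})$ for which the first atom selected by OLS is wrong. If moreover $\operatorname{spark}(A)>2k$, this input has a unique representation with at most $k$ terms, and OLS fails to recover it.*

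### C. Main concept: freezing the old weights

An OLS iteration minimizes the error jointly over the new atom, its weight, and the weights of the old atoms. If the old weights are fixed at their optimal values, the new atom and its weight remain optimal.

**Lemma 2 [Every iteration is a first iteration].** *Suppose that OLS, with input $y$ and current subset $Q$, selects $\ell$. Then there is $u\in\operatorname{span}(A_Q)$ such that $\ell$ maximizes $|\langle y-u,a_i\rangle|$ over $i\in\{1,\dots,n\}$.*

*Proof.* Write the new approximation as $P_{Q\cup\{\ell\}}y=u+ta_\ell$ with $u\in\operatorname{span}(A_Q)$, and set $z=y-u$. For every index $i$ and every $s\in\mathbb R$,
$$\|z-ta_\ell\|=\|r_{Q\cup\{\ell\}}\|\le\|r_{Q\cup\{i\}}\|\le\|z-sa_i\|. \tag{3}$$
The first inequality is the OLS rule when $i\notin Q$. When $i\in Q$, it says that adding an atom cannot increase the error. The second inequality holds because $u+sa_i\in\operatorname{span}(A_{Q\cup\{i\}})$.

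Thus $ta_\ell$ is a best one-atom approximation of $z$. By (1), $\ell$ maximizes $|\langle z,a_i\rangle|$. ∎

*Proof of Theorem 1.* Assume the ERC, and suppose that the current subset satisfies $Q\subseteq Q^\star$ and $r_Q\ne0$. The vector $y-u$ of Lemma 2 lies in $\operatorname{span}(A_{Q^\star})$, and it is nonzero because $y\notin\operatorname{span}(A_Q)$. By Lemma 1, the selected atom is true, however ties are resolved. Starting from $Q=\emptyset$, OLS therefore adds a new true atom at each iteration until the residual vanishes. Since $r_{Q^\star}=0$, this takes at most $k$ iterations.

If the ERC does not hold, Lemma 1 and (1) give an input $y$ whose first selected atom is wrong. Two representations of $y$ with at most $k$ terms differ by a null vector of $A$ with at most $2k$ nonzero entries, so they coincide when $\operatorname{spark}(A)>2k$. The unique such representation then uses only true atoms, whereas every subset produced by OLS contains the wrong atom selected first. ∎

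### D. Sufficient conditions at intermediate iterations

For $Q\subsetneq Q^\star$, let $\tilde a_i=a_i-P_Qa_i$. Following [1], define for $j\notin Q^\star$
$$F_Q^{\rm OMP}(a_j)=\sum_{i\in Q^\star\setminus Q}|c_j(i)|,\qquad F_Q^{\rm OLS}(a_j)=\sum_{i\in Q^\star\setminus Q}\frac{\|\tilde a_i\|}{\|\tilde a_j\|}\,|c_j(i)|$$
if $\tilde a_j\neq0$. Both quantities are set to $0$ if $\tilde a_j=0$. Let Oxx stand for either algorithm.

**Theorem 2 [Recovery after correct early selections; Theorem 3 of [1]].** *Suppose that Oxx, with input $y\in\operatorname{span}(A_{Q^\star})$, has selected $Q\subsetneq Q^\star$. If $F_Q^{\rm Oxx}(a_j)<1$ for all $j\notin Q^\star$, then Oxx succeeds.*

In [1], Theorem 1 is deduced from this statement. Appendix A proceeds in the opposite direction.

## IV. Discussion of the proof

### A. Comparison with the original analysis

The sufficiency proof in [1] starts by rewriting the OLS rule in terms of the normalized projected atoms $\tilde a_i/\|\tilde a_i\|$. It then uses thirteen lemmas (Lemmas 1, 2 and 4–14 there). They express the ERC of the projected dictionary, relate its values at consecutive iterations, and show that it stays below 1.

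Here, the chain (3) replaces all of this. The normalizing factors $\|\tilde a_i\|$, which cause the difficulty, never appear, because the OLS rule is used only in its defining form. The only other estimate is the Hölder inequality already needed for OMP.

The closest argument in [1] is the observation following Theorem 6 there, which uses the defining rule to settle the last iteration. Lemma 2 uses that rule at every iteration.

### B. A limit case of the necessary condition

In Theorem 1, as in [1], selecting a wrong atom counts as a failure. One may ask whether the residual can also be forced to remain nonzero after $k$ iterations when $\operatorname{spark}(A)>2k$.

It can if $\|c_j\|_1>1$ for some $j$. The input built in Lemma 1 then satisfies $|\langle y,a_j\rangle|>\|A_{Q^\star}^ty\|_\infty$. This persists under a small perturbation in $\operatorname{span}(A_{Q^\star})$ that makes all $k$ weights nonzero. By uniqueness, a zero residual within $k$ iterations would require $Q=Q^\star$, which the first selection rules out.

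When $\max_j\|c_j\|_1=1$, the answer can be negative, so the definition of failure matters.

**Example 1.** Let $Q^\star=\{1,2\}\cup\{3\}$ and take the linearly independent atoms
$$a_1=(1,0,0,0),\quad a_2=(0,1,0,0),\quad a_3=\Big(\tfrac12,\tfrac12,\tfrac{\sqrt2}2,0\Big),\quad a_4=\Big(\tfrac12,\tfrac12,\tfrac{\sqrt2}6,\tfrac23\Big).$$
Here $c_4=(\frac13,\frac13,\frac13)$. By (2), $a_4$ is selected first only when $A_{Q^\star}^ty$ is proportional to $(1,1,1)$, that is, when $y$ is proportional to $a_1+a_2$.

For $y=a_1+a_2$, adding $a_i$ to $a_4$ reduces the squared error by $(1-g_i)^2/(1-g_i^2)$, where $g_i=\langle a_i,a_4\rangle$. These reductions are $\frac13,\frac13,\frac15$ for $i=1,2,3$. OLS thus selects $a_4$, then one of $a_1,a_2$, then the other. It ends with a zero residual and a subset containing a wrong atom.

## V. Conclusions

OMP and OLS obey the same exact recovery condition for the same reason: as long as only true atoms have been selected, the next iteration is a first iteration for some nonzero vector in the span of the true atoms. In both cases, this vector is the input minus a combination of the atoms already selected. For OMP, the combination uses their weights before the update. For OLS, it uses their weights after the update.

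## Appendix A. Sufficient conditions at intermediate iterations

*Proof of Theorem 2.* Consider a subset $Q'$ with $Q\subseteq Q'\subseteq Q^\star$ and $r_{Q'}\ne0$. Since $r_{Q'}\in\operatorname{span}(A_{Q^\star})$, some true atom is not orthogonal to it, and adding that atom strictly reduces the error. An atom with $\tilde a_i=0$ is orthogonal to $r_{Q'}$ and leaves the error unchanged. Neither algorithm can select such an atom, so we discard these atoms from the candidates.

*OMP.* The residual $r_{Q'}$ is orthogonal to the atoms indexed by $Q$. For each remaining wrong atom, (2) therefore gives
$$|\langle r_{Q'},a_j\rangle|\le F_Q^{\rm OMP}(a_j)\,\|A_{Q^\star}^tr_{Q'}\|_\infty<\|A_{Q^\star}^tr_{Q'}\|_\infty .$$
Every subsequent selection is thus true, and OMP succeeds.

*OLS.* We use the projected dictionary of [1], [5]. Let $B$ have the columns $b_i=\tilde a_i/\|\tilde a_i\|$, where $i$ runs over the remaining indices. For any set $R$ of such indices, $\operatorname{span}(A_{Q\cup R})$ is the orthogonal sum of $\operatorname{span}(A_Q)$ and $\operatorname{span}(B_R)$. Hence $\|r_{Q\cup R}\|$ is the distance from $r_Q$ to $\operatorname{span}(B_R)$. The rest of the run is therefore a run of OLS on $B$, started from the empty set, with input $r_Q\in\operatorname{span}(B_{Q^\star\setminus Q})$.

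The vectors $\tilde a_i$, $i\in Q^\star\setminus Q$, are linearly independent, since a dependence among them would give one among the true atoms. Write $a_j=A_{Q^\star}c_j+w$ with $w\perp\operatorname{span}(A_{Q^\star})$. Applying $I-P_Q$ and normalizing gives
$$b_j=\sum_{i\in Q^\star\setminus Q}\frac{\|\tilde a_i\|}{\|\tilde a_j\|}\,c_j(i)\,b_i+\frac{w}{\|\tilde a_j\|}.$$
The vectors $b_i$ in the sum lie in $\operatorname{span}(A_{Q^\star})$, so they are orthogonal to $w$. It follows that
$$\|B_{Q^\star\setminus Q}^\dagger b_j\|_1=F_Q^{\rm OLS}(a_j)<1 .$$
This is ERC$(B,Q^\star\setminus Q)$. By Theorem 1, OLS selects only true atoms and stops within $k-|Q|$ further iterations. ∎

## Appendix B. Monotonicity of the OLS recovery factor

The proof in [1] rests on the following property, which is the OLS part of Lemma 2 there. We have not used it, but it also has a short proof.

**Proposition 1.** *Let $Q\subseteq Q'\subsetneq Q^\star$ and $j\notin Q^\star$. If $F_Q^{\rm OLS}(a_j)<1$, then $F_{Q'}^{\rm OLS}(a_j)\le F_Q^{\rm OLS}(a_j)$.*

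*Proof.* Call the two factors $F$ and $F'$. Let $d_i$ and $d_i'$ be the distances from $a_i$ to $\operatorname{span}(A_Q)$ and $\operatorname{span}(A_{Q'})$. If $d_j'=0$, then $F'=0$, so assume $d_j\ge d'_j>0$.

Set $D=P_{Q'}-P_Q$. By Pythagoras' theorem, the plane vector $(\|Da_i\|,d_i')$ has length $d_i$ for every $i$. Also $Da_j=\sum_{i\in Q^\star}c_j(i)Da_i$, because $D=DP_{Q^\star}$. The triangle inequality, first in $\mathbb R^2$ and then in $\mathbb R^m$, gives
$$(d_jF)^2=\Big(\sum_{i\in Q^\star}|c_j(i)|\,d_i\Big)^2\ge\Big(\sum_{i\in Q^\star}|c_j(i)|\,\|Da_i\|\Big)^2+\Big(\sum_{i\in Q^\star}|c_j(i)|\,d_i'\Big)^2\ge\|Da_j\|^2+(d_j'F')^2 .$$
Since $\|Da_j\|^2=d_j^2-(d_j')^2$, this rearranges to
$$(d_j')^2\,\big(1-(F')^2\big)\ge d_j^2\,(1-F^2).$$
The right-hand side is positive and $d_j'\le d_j$, so $F'\le F$. ∎
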